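# Honest Intervals for the Weighted Average Treatment Effect with Unknown Hölder Constants: Optimal Length under Polished Tails

Claude

*Autonomous unpublished manuscript*

KEY WORDS Higher order influence functions, Weighted average treatment effect, Honest confidence intervals, Polished tail, Lower bounds.

## Abstract

We determine how short an honest confidence interval for $E\,\mathrm{cov}(Y,A|X)$ can be when the outcome regression and the propensity score have polished tails, but unknown Hölder exponents and radii. We assume that $E[Y^2|X]$ is bounded and that the covariate density is bounded above and away from zero.

For a known density we find the optimal length, up to constants, at every pair of approximation error profiles. Where the minimax rate is slower than root-$n$, it is attained if the two Hölder exponents are equal, and is missed by a power of $n$ otherwise. For an unknown density with no smoothness we find the optimal exponent. The boundary for root-$n$ length is the same in both cases. For unequal exponents it is more demanding than the boundary for root-$n$ estimation.

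## 1. Introduction

Li, Tchetgen, van der Vaart and Robins (2005) used simulation to study higher order influence function intervals for the weighted average treatment effect (WATE) functional. The bias of their estimators carries a constant that depends on the Hölder radii of the outcome regression $b$ and the propensity score $\omega$. They left its determination open. They also observed that their higher order intervals usually kept nominal coverage when the radius of $b$ was multiplied by as much as 100, because a large radius also inflates the residuals. This suggests a stronger goal: let the data supply the bias bound, so that no Hölder radius or exponent has to be specified. We find how far that goal can be met.

The bias cannot be bounded from data without an assumption about fine scales (Liu, Mukherjee and Robins 2020). We use the polished tail condition of Szabó, van der Vaart and van Zanten (2015). It is unchanged when a function is multiplied by a constant, and it is enough for fully adaptive $L_2$ confidence balls in the Gaussian sequence model.

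Every experiment of Li et al. has equal Hölder exponents for $b$ and $\omega$, and this case turns out to be special. Let $s\ge t$ be the two exponents divided by the dimension. Root-$n$ estimation has boundary $s+t=1/2$. For intervals that are asymptotically honest over every polished tail class, we show that the boundary for length $n^{-1/2+o(1)}$ is instead
$$2t(1+4s)=1 .$$
The two curves meet only at $s=t=1/4$. Thus one function's smoothness can compensate for the other's roughness, but the data can verify only part of that compensation.

The closest earlier results are the following. Robins et al. (2008, 2009) found the minimax rate for known Hölder balls and a sufficiently smooth covariate density. Liu et al. (2021) showed that point estimators adapt to unknown exponents at a logarithmic cost. Liu, Mukherjee and Robins (2020) gave tests that can refute, but cannot confirm, that the bias is small. Adaptive confidence sets for a single function were constructed by Robins and van der Vaart (2006), Robins et al. (2008), Szabó et al. (2015) and Aronow and Lopatto (2026b). Picard and Tribouley (2000) and Giné and Nickl (2010) did so under self-similarity. We know of no earlier determination of the optimal interval length for a doubly robust functional under either polished tails or self-similarity.

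Section 2 describes our intervals and Section 3 states the results. Proofs are in the Appendix.

### 1.1 The WATE Functional and the Polished Tail Model

We observe $3n$ i.i.d. copies of $(Y,A,X)$, where $n\ge2$, $A\in\{0,1\}$, and $X$ has density $g$ on $[0,1]^d$. Put $b(X)=E[Y|X]$ and $\omega(X)=E[A|X]$. The target is
$$\psi=E\big[(Y-b(X))(A-\omega(X))\big].$$

We use the tensor product wavelet basis of Cohen, Daubechies and Vial (1993). Its nested spaces $V_j$, $j\ge j_0\ge1$, have dimensions $m_j=2^{jd}$. The level-$j$ wavelets form an orthonormal basis of $V_{j+1}\ominus V_j$. Write $\|\cdot\|$ for the Lebesgue $L_2$ norm and $\Pi_j$ for the projection onto $V_j$. For $j_0$ large enough and some $\kappa\ge1$, the following standard properties hold.

- (w.1) $V_j$ contains the constants, $\|\Pi_jf\|_\infty\le\kappa\|f\|_\infty$, and $\|v\|_\infty^2\le\kappa m_j\|v\|^2$ for $v\in V_j$.
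- (w.2) Level $j$ contains wavelets $w_{jk},w'_{jk}$, $1\le k\le N_j$, with $N_j\asymp m_j$. They are supported in pairwise disjoint cubes $B_{jk},B'_{jk}$ of equal volume.

The Hölder ball $H(\beta,C)$ consists of functions whose level-$j$ coefficients are bounded by $Cm_j^{-\beta/d-1/2}$. For bounded functions and noninteger $\beta$ below the regularity of the basis, this is the classical definition up to the radius.

The *profile* of $f$ is the sequence $T_j(f)=\|f-\Pi_jf\|$. Fix $0<g_-<1<g_+$, and let $\mathcal G_{\rm all}$ be the set of densities with values in $[g_-,g_+]$. Our model $\mathcal M$ imposes three conditions.

- (a.1) $E[Y^2|X]\le1$.
- (a.2) $g$ belongs to a given nonempty class $\mathcal G\subset\mathcal G_{\rm all}$.
- (a.3) For given $\gamma>0$ and $\Lambda\ge1$, both $f=b$ and $f=\omega$ satisfy
$$T_j(f)\le\Lambda(m_i/m_j)^\gamma\,T_i(f)\qquad(j_0\le i\le j).$$

After rescaling $Y$, (a.1) follows from the mean and variance bounds of Li et al. Condition (a.3) is the dyadic form of the polished tail condition, which asks that $T_j^2\le L_0(T_j^2-T_{j+\ell}^2)$ for fixed $L_0$ and $\ell$. Iterating that inequality gives (a.3) for some $(\gamma,\Lambda)$. Conversely, (a.3) gives it with $L_0=2$ and $\ell$ large.

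Li et al. simulate regressions with norm of order $R\,2^{-j\beta}$ on a set of levels with bounded gaps. Such a series satisfies (a.3) for $\gamma\le\beta/d$, with $\Lambda$ free of $R$.

Fix $\alpha\in(0,1/2)$. An interval $I_n$ is *honest* if $P(\psi\in I_n)\ge1-\alpha$ for every $P\in\mathcal M$. Unless we say otherwise, constants depend only on $\alpha,\gamma,\Lambda,g_\pm,d$ and the basis.

## 2. Interval Design

Put $\nu_j=\sqrt{m_j}/n$. This is the order of the standard deviation of a degenerate second order $U$-statistic at resolution $j$. It is also the smallest squared norm detectable at that resolution. For a nonnegative sequence $a=(a_j)$ define
$$\bar a_j=\min_{j_0\le i\le j}\,(m_i/m_j)^\gamma\max(a_i,\sqrt{\nu_i}).\tag{1}$$
If $a$ is the profile of $f$, then $\bar a_j$ is the bound on $T_j(f)$ obtained by measuring $f$ at level $i$ and extrapolating by (a.3). For two sequences let
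$$r_n(a,c)=n^{-1/2}+\min_{j\ge j_0}\,(\nu_j+\bar a_j\bar c_j).\tag{2}$$

Split the data into three folds of size $n$. Fix an integer $\ell$ with $\Lambda2^{-\gamma d\ell}\le\frac1{16}\sqrt{g_-/g_+}$. Let $(Z,f)$ stand for $(Y,b)$ or $(A,\omega)$. Each construction below supplies a number $\delta_n\ge0$ and statistics $\widehat D_i$ that measure $f$ between levels $i$ and $i+\ell$. From them we form
$$S_i^2=z\{\max(\widehat D_i,0)+\nu_i+\delta_n^2\},\qquad 
\widehat T_j(f)=\Lambda\min_{j_0\le i\le j}(m_i/m_j)^\gamma S_i .\tag{3}$$
Here $z$, and $z'$ below, are sufficiently large constants.

**Known or estimable density.** From fold 1 obtain an estimate $\widehat g$ with values in $[g_-,g_+]$ and a known bound $\sup_{g\in\mathcal G}E\|\widehat g-g\|^2\le\delta_n^2$, where $\delta_n\le g_+$. If $g$ is known, take $\widehat g=g$ and $\delta_n=0$. If $g$ lies in a known ball $H(\beta_g,C_g)$, a clipped projection estimator gives $\delta_n=O(n^{-\beta_g/(2\beta_g+d)})$.

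Let $K_j$ be the kernel of the $L_2(\widehat g)$ projection $\widehat\Pi_j$ onto $V_j$, and set
$$U_j(Z,Z')=\frac1{n(n-1)}\sum_{k\ne k'}Z_kK_j(X_k,X_{k'})Z'_{k'} .$$
On fold 2 compute $\widehat D_i=U_{i+\ell}(Z,Z)-U_i(Z,Z)$. Let $\hat\jmath$ be the smallest minimizer of
$$\widehat r_j=n^{-1/2}+\delta_n+\nu_j+\widehat T_j(b)\widehat T_j(\omega).$$
On fold 3 compute $\widehat\psi_j=\mathbb P_n(YA)-U_j(Y,A)$, where $\mathbb P_n$ is the sample average. This is a second order influence function estimator with both regression pilots set to zero. The interval is
$$I_n^{(1)}=\widehat\psi_{\hat\jmath}\pm z'\,\widehat r_{\hat\jmath}.$$

**Arbitrary unknown density.** Take $\delta_n=0$ in (3). Let $J$ be the largest level with $m_{J+\ell}\le g_-n/(16\kappa\log n)$. Let $\mathcal E$ be the observable event that, in each of folds 1 and 2,
$$\mathbb P_nv^2\ge(g_-/2)\|v\|^2\quad\text{for all }v\in V_{J+\ell}.$$
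If $J$ does not exist or $\mathcal E$ fails, report $[-1,1]$.

Otherwise let $\widehat f_j^{(h)}$ be the least squares fit of $Z$ on $V_j$ in fold $h$. For $i\le J$ set
$$\widehat D_i=\big\langle(1-\Pi_i)\widehat f^{(1)}_{i+\ell},\,(1-\Pi_i)\widehat f^{(2)}_{i+\ell}\big\rangle .$$
On fold 3 compute $\widehat\psi=\mathbb P_n(Y-\widehat b_J^{(1)})(A-\widehat\omega_J^{(2)})$, the doubly cross-fit estimator of Newey and Robins (2018). The interval is
$$I_n^{(2)}=\widehat\psi\pm z'\{n^{-1/2}+\widehat T_J(b)\widehat T_J(\omega)\}.$$

## 3. Results

Call a nonnegative sequence $a$ an *envelope* if $a_{j_0}\le1$ and $a_{j+1}\le2^{-\gamma d}a_j$ for all $j$. Every profile in $\mathcal M$ is within a factor $\Lambda$ of an envelope, namely $\min_{i\le j}(m_i/m_j)^\gamma T_i$.

For envelopes $a,c$, let $\mathcal M_\epsilon(a,c)$ be the set of laws in $\mathcal M$ such that, for every $j$,
$$\epsilon a_j\le T_j(b)\le a_j,\qquad \epsilon c_j\le T_j(\omega)\le c_j,$$
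and the level-$j$ coefficients of $b$ and $\omega$ are bounded by $a_jm_j^{-1/2}$ and $c_jm_j^{-1/2}$ respectively.

**Theorem 1.**

*(i) $I_n^{(1)}$ is honest for every $n\ge2$. Under every law satisfying (a.1) and (a.2),*
$$E|I_n^{(1)}|\lesssim r_n(T(b),T(\omega))+\delta_n .$$

*(ii) There are constants $\epsilon>0$ and $n_0$ such that, for $n\ge n_0$, all envelopes $a,c$ and every honest $I_n$,*
$$\sup_{P\in\mathcal M_\epsilon(a,c)}P\big(|I_n|\ge\epsilon\,r_n(a,c)\big)\ge\epsilon .\tag{4}$$
*This holds for every $\mathcal G$, even if $g$ is known.*

For known $g$, a single interval is therefore optimal up to constants at every pair of profiles, with no logarithmic loss.

**Theorem 2.** *Let $\mathcal G=\mathcal G_{\rm all}$.*

*(i) $I_n^{(2)}$ is honest for every $n\ge2$. For large $n$, under every law satisfying (a.1) and (a.2),*
$$E|I_n^{(2)}|\lesssim n^{-1/2}+\bar a_J\bar c_J,$$
*where $a=T(b)$, $c=T(\omega)$ and $m_J\asymp n/\log n$.*

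*(ii) For any integer $p\ge1$ and any $J$ with $m_J\ge n^{1+1/p}$, (4) holds with $\bar a_J\bar c_J$ in place of $r_n(a,c)$. The constants also depend on $p$.*

Now fix positive exponents and radii, on which constants may also depend. Let $\mathcal H$ be the set of laws satisfying (a.1) and (a.2) with $b\in H(\beta_b,C_b)$ and $\omega\in H(\beta_\omega,C_\omega)$. Put $s=\max(\beta_b,\beta_\omega)/d$ and $t=\min(\beta_b,\beta_\omega)/d$. Define
$$L_n=\inf_{I_n\text{ honest}}\ \sup_{P\in\mathcal H}E|I_n|,$$
$$\rho_\gamma=1-\frac{1+2s+2\gamma}{(1+4s)(1+2t+2\gamma)},\qquad
\varphi_\gamma(x)=\gamma+(x-\gamma)\min\Big(1,\frac2{1+4x}\Big).$$

**Corollary 1.** *Suppose $t\ge\gamma$.*

*(i) If $g$ is known, or more generally if $\delta_n=O(n^{-\min(\rho_\gamma,1/2)})$, then $L_n\asymp n^{-\min(\rho_\gamma,1/2)}$.*

*(ii) If $\mathcal G=\mathcal G_{\rm all}$, then $L_n=n^{-\min\{\varphi_\gamma(s)+\varphi_\gamma(t),\,1/2\}+o(1)}$.*

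*(iii) For every $\mathcal G$, $L_n\asymp n^{-1/2}$ if $\varphi_\gamma(s)+\varphi_\gamma(t)>1/2$. If the sum is below $1/2$, then $\sqrt nL_n$ grows at least as a power of $n$.*

*The same conclusions hold with $\mathcal H\cap\mathcal M$ in place of $\mathcal H$.*

When $g$ and the Hölder balls are known, the optimal exponent is $\min(\rho^*,1/2)$, where $\rho^*=2(s+t)/(1+2s+2t)$ (Robins et al. 2008, 2009). Direct calculation gives
$$\rho^*-\rho_\gamma=\frac{4(s-t)(s-\gamma)}{(1+4s)(1+2t+2\gamma)(1+2s+2t)} .$$
So for known $g$, $t\ge\gamma$ and $s+t\le1/2$, adaptation is free exactly when $\beta_b=\beta_\omega$.

The loss extends into the region of root-$n$ estimation. Take $d=20$, $\beta_b=10$, $\beta_\omega=1$ and $\gamma=1/20$. The minimax rate is $n^{-1/2}$. The shortest honest interval has length of order $n^{-5/12}$ for known $g$, and $n^{-2/5+o(1)}$ for arbitrary $g$. Table 1 gives further values.

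The reason is that the smoother function becomes undetectable at dimension $n^{2/(1+4s)}$. The estimator that knows the exponents uses dimension $n^{2/(1+2s+2t)}$, which is larger when $s>t$. Beyond the first dimension, the smoother function may decay as slowly as (a.3) permits and then align with the rougher function. The data reveal neither change.

Theorem 1 also describes unknown radii. For envelopes $R_\pm m_j^{-s}$ with $s\ge\gamma$ and $n^{-1/2}\le R_-\le R_+\le1$, we have, uniformly in the radii,
$$r_n\asymp n^{-1/2}+R_-^{2/(1+4s)}\,(R_+/R_-)^{1/(1+2s+2\gamma)}\,n^{-4s/(1+4s)}.\tag{5}$$

The constants $\gamma$ and $\Lambda$ can be dispensed with asymptotically. Call a sequence of intervals *universally honest* if $\liminf_n\inf_{P\in\mathcal M}P(\psi\in I_n)\ge1-\alpha$ for every $(\gamma,\Lambda)$.

**Corollary 2.** *Among universally honest sequences, the best decay exponent of $\sup_{\mathcal H}E|I_n|$, up to factors $n^{o(1)}$, is $\min(\rho_0,1/2)$ for known $g$. For $\mathcal G=\mathcal G_{\rm all}$ it is $\min\{\varphi_0(s)+\varphi_0(t),1/2\}$. In each case one sequence attains it for all exponents and radii, and it equals $1/2$ exactly when $2t(1+4s)\ge1$.*

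The loss disappears if coverage is required only under self-similarity. Say that $f$ is *$\epsilon$-self-similar with exponent $x$* if $\epsilon m_j^{-x}\le T_j(f)\le\epsilon^{-1}m_j^{-x}$ for all $j$.

**Proposition 1.** *Let $g$, $\gamma$ and $\epsilon\in(0,1]$ be known, and assume (a.1). There is an interval with coverage at least $1-\alpha$ whenever $b$ and $\omega$ are $\epsilon$-self-similar with unknown exponents at least $\gamma$. If these exponents are $s$ and $t$, its length is $O_P(n^{-\min(\rho^*,1/2)})$, uniformly over such laws.*

For power law envelopes, the laws in (4) are themselves self-similar. The polynomial loss is therefore paid at self-similar laws, and it comes from requiring coverage at the other polished tail laws.

## 4. Discussion/Conclusion

Under polished tails and a known density, the robustness to Hölder constants seen by Li et al. can be turned into a finite sample guarantee, by widening a second order interval with an estimated bias bound. With equal exponents this costs only a constant factor. With unequal exponents and $s+t\le1/2$, every honest interval loses a power of $n$, whatever its order of influence function or its tuning rule.

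The results have three limitations. The multipliers $z,z'$ come from Chebyshev's inequality and are conservative; we have not computed the numerical bias constant for the estimators of Li et al. For an unknown density of intermediate smoothness, we locate the root-$n$ boundary but only bracket the exponent below it. On the boundary itself, our bounds for arbitrary $g$ differ by a power of $\log n$.

We do not claim as new that a rough density can slow estimation of $\psi$. That is due to Park (2026), which we know only at second hand; see Aronow and Lopatto (2026a) for variance estimation. The new feature of Theorem 2 is the replacement of the true profiles by (1).

## REFERENCES

Aronow P.M., Lopatto P. (2026a) "Nearly-Minimax Variance Estimation under Rough Random Design". arXiv:2607.13170.

Aronow P.M., Lopatto P. (2026b) "Adaptive Confidence Sets for Binary Regression without Design Smoothness". arXiv:2608.01309.

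Birgé L., Massart P. (1995) "Estimation of Integral Functionals of a Density". Ann. Statist. 23, 11–29.

Cohen A., Daubechies I., Vial P. (1993) "Wavelets on the Interval and Fast Wavelet Transforms". Appl. Comput. Harmon. Anal. 1, 54–81.

Giné E., Nickl R. (2010) "Confidence Bands in Density Estimation". Ann. Statist. 38, 1122–1170.

Ingster Y., Suslina I. (2003) "Nonparametric Goodness-of-Fit Testing under Gaussian Models". Springer.

Lepski O., Nemirovski A., Spokoiny V. (1999) "On Estimation of the $L_r$ Norm of a Regression Function". Probab. Theory Related Fields 113, 221–253.

Li L., Tchetgen E., van der Vaart A., Robins J. (2005) "Robust Inference with Higher Order Influence Functions: Part II". Proceedings of the Joint Statistical Meetings.

Liu L., Mukherjee R., Robins J. (2020) "On Nearly Assumption-Free Tests of Nominal Confidence Interval Coverage for Causal Parameters Estimated by Machine Learning". Statist. Sci. 35, 518–539.

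Liu L., Mukherjee R., Robins J., Tchetgen Tchetgen E. (2021) "Adaptive Estimation of Nonparametric Functionals". J. Mach. Learn. Res. 22. arXiv:1608.01364.

Low M. (1997) "On Nonparametric Confidence Intervals". Ann. Statist. 25, 2547–2554.

Newey W., Robins J. (2018) "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation". arXiv:1801.09138.

Park (2026), as cited in "Extrapolation beyond Overlap: Minimax Risk and Model Sensitivity". arXiv:2612.45279.

Picard D., Tribouley K. (2000) "Adaptive Confidence Interval for Pointwise Curve Estimation". Ann. Statist. 28, 298–335.

Robins J., Li L., Tchetgen E., van der Vaart A. (2008) "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals". arXiv:0805.3040.

Robins J., Tchetgen Tchetgen E., Li L., van der Vaart A. (2009) "Semiparametric Minimax Rates". Electron. J. Statist. 3, 1305–1321.

Robins J., van der Vaart A. (2006) "Adaptive Nonparametric Confidence Sets". Ann. Statist. 34, 229–253.

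Szabó B., van der Vaart A., van Zanten J.H. (2015) "Frequentist Coverage of Adaptive Nonparametric Bayesian Credible Sets". Ann. Statist. 43, 1391–1428.

Tropp J. (2012) "User-Friendly Tail Bounds for Sums of Random Matrices". Found. Comput. Math. 12, 389–434.

## 5. Appendix

### 5.1 Upper Bounds

Write $T_i=T_i(f)$. Note that $|f|\le1$, $T_i\le1$ and $1/n\le\nu_i$. For each construction we shall find a constant $C_1$ such that
$$E\max(\widehat D_i,0)\le C_1(T_i^2+\nu_i+\delta_n^2).\tag{6}$$
Under (a.3) we shall also show, for a suitable event $\mathcal E$, that
$$P(\mathcal E,\ \widehat D_i<T_i^2/C_1)\le C_1\nu_i/T_i^2\quad\text{whenever }T_i^2\ge C_1(\nu_i+\delta_n^2).\tag{7}$$

**Lemma 1.** *Take $z=16C_1/\alpha$. Then (6) implies $E\widehat T_j^2\lesssim\bar T_j^2+\delta_n^2$, where $\bar T$ is (1) applied to the profile. Also (7) implies*
$$P(\mathcal E,\ S_i<T_i\text{ for some }i)\le\alpha/4 .$$
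*If $S_i\ge T_i$ for all $i\le j$ and (a.3) holds, then $\widehat T_j\ge T_j$.*

**Proof.** For the first claim, bound the minimum in (3) by its term at the index that minimizes (1).

For the second, $S_i<T_i$ forces both $T_i^2>z(\nu_i+\delta_n^2)$ and $\widehat D_i<T_i^2/z$. The ratio $\nu_i/T_i^2$ grows by a factor of at least $\sqrt2$ per level. Its sum over the levels where it is below $1/z$ is therefore at most $4/z$. Now sum (7) over the levels at which failure is possible.

The last claim follows from (3) and (a.3). ■

**Proof of Theorem 1(i).** Condition on fold 1. Put $\widehat\delta=\|\widehat g-g\|$ and $f^*=fg/\widehat g$, so that $\|f^*-f\|\lesssim\widehat\delta$.

Let $\Pi$ be an orthogonal projection of rank $m$ in $L_2(\widehat g)$, with kernel $K$ and associated statistic $U(Z,Z')$. Let $f'$ be the regression function of $Z'$. We have $E[K(x,X)Z]=\Pi f^*(x)$ and $\iint K^2\,\widehat g\,\widehat g=m$. Hoeffding's decomposition and (a.1) give
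$$EU=\langle\Pi f^*,\Pi f'^*\rangle_{\widehat g},\qquad
\mathrm{var}\,U\lesssim\frac{\|\Pi f^*\|^2+\|\Pi f'^*\|^2}{n}+\frac m{n^2}.\tag{8}$$

Thus $\widehat D_i$ has mean $D_i=\|(\widehat\Pi_{i+\ell}-\widehat\Pi_i)f^*\|_{\widehat g}^2$ and variance $\lesssim D_i/n+\nu_i^2$. Since $\sqrt{D_i}\lesssim T_i+\widehat\delta$, averaging over fold 1 proves (6).

Under (a.3), the choice of $\ell$ gives
$$\sqrt{D_i}\ge\sqrt{g_-}\,T_i-\sqrt{g_+}\,T_{i+\ell}-C\widehat\delta\ge\tfrac{15}{16}\sqrt{g_-}\,T_i-C\widehat\delta .$$
In this proof let $\mathcal E=\{\widehat\delta^2\le4\delta_n^2/\alpha\}$, which has probability at least $1-\alpha/4$. On $\mathcal E$, if $T_i^2\ge C_1(\nu_i+\delta_n^2)$ with $C_1$ large, then $D_i\ge g_-T_i^2/4$. Chebyshev's inequality gives
$$P(\widehat D_i<D_i/2)\lesssim\frac1{nT_i^2}+\frac{\nu_i^2}{T_i^4}\lesssim\frac{\nu_i}{T_i^2},$$
which proves (7).

By (8), $\widehat\psi_j$ has variance $\lesssim n^{-1}+\nu_j^2$. Its bias is
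$$\int b\omega g-\langle\widehat\Pi_jb^*,\widehat\Pi_j\omega^*\rangle_{\widehat g}
=\langle b-\widehat\Pi_jb,\ \omega-\widehat\Pi_j\omega\rangle_{\widehat g}+O(\widehat\delta),$$
which is $O(T_j(b)T_j(\omega)+\widehat\delta)$.

With probability at least $1-3\alpha/4$, folds 1 and 2 are such that $\mathcal E$ holds and $\widehat T_j\ge T_j$ for both functions and all $j$. Given such folds, $\hat\jmath$ is fixed and $\widehat\psi_{\hat\jmath}$ has mean squared error $\lesssim\widehat r_{\hat\jmath}^2$. For large $z'$, Markov's inequality bounds the conditional noncoverage by $\alpha/4$. This proves honesty.

For any fixed $j$, Lemma 1 and the Cauchy–Schwarz inequality give
$$E\widehat r_{\hat\jmath}\le E\widehat r_j\lesssim n^{-1/2}+\delta_n+\nu_j+(\bar T_j(b)+\delta_n)(\bar T_j(\omega)+\delta_n).$$
Both $\bar T_j$ and $\delta_n$ are bounded by constants. Minimizing over $j$ gives the length bound. ■

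**Proof of Theorem 2(i).** We use the matrix Chernoff bound (Tropp 2012). Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, whose expectation has smallest eigenvalue $\mu$. Its smallest eigenvalue is at most $\mu/2$ with probability at most $me^{-\mu/(8R)}$. Apply this to the Gram matrix of $V_{J+\ell}$, with $R=\kappa m_{J+\ell}$ and $\mu\ge ng_-$. It gives $P(\mathcal E^c)\le2/n$. On $\mathcal E^c$ the interval covers $\psi$ and has length 2.

*The fits.* For $j\le J+\ell$, write
$$\widehat f_j^{(h)}=\Pi_jf+\zeta_h+\eta_h,$$
where $\zeta_h$ is the least squares fit to $f-\Pi_jf$ and $\eta_h$ is the fit to $Z-f(X)$. For the analysis only, set $\zeta_h=\eta_h=0$ when the Gram condition fails in fold $h$. This changes nothing on $\mathcal E$ and keeps the folds independent.

Least squares is a contraction in the empirical norm, so
$$\|\zeta_h\|^2\le(2/g_-)\,\mathbb P_n(f-\Pi_jf)^2,\qquad E\|\zeta_h\|^2\lesssim T_j^2.\tag{9}$$
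Given the covariates, the coefficient vector of $\eta_h$ is centered, with covariance at most $2/(ng_-)$ times the identity. Hence, conditionally on the covariates, for all $v\in L_2$ and all $x$,
$$E\langle\eta_h,v\rangle^2\lesssim\|v\|^2/n,\qquad E\eta_h(x)^2\lesssim m_j/n\le1.\tag{10}$$

*Verification of (6) and (7).* Take $j=i+\ell$ and put $v_h=(1-\Pi_i)(\Pi_jf+\zeta_h)$. By (9), $E\|v_h\|^2\lesssim T_i^2$. Moreover
$$\widehat D_i-\langle v_1,v_2\rangle=\langle v_1,\eta_2\rangle+\langle\eta_1,v_2\rangle+\langle(1-\Pi_i)\eta_1,\eta_2\rangle .$$
By (10) this has second moment $\lesssim T_i^2/n+\nu_i^2$. This proves (6).

Now assume (a.3) and $T_i^2\ge\nu_i$. The average $\mathbb P_n(f-\Pi_jf)^2$ has mean at most $g_-T_i^2/256$. By (w.1) its variance is $\lesssim T_i^2/n$. By (9) and Chebyshev's inequality, outside an event of probability $\lesssim\nu_i/T_i^2$ we have
$$\|\zeta_1\|,\|\zeta_2\|\le T_i/8,\qquad|\widehat D_i-\langle v_1,v_2\rangle|\le T_i^2/8 .$$
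Then $\|v_h-(1-\Pi_i)f\|\le T_j+T_i/8\le T_i/4$. It follows that $\langle v_1,v_2\rangle\ge7T_i^2/16$, and so $\widehat D_i\ge T_i^2/4$. This proves (7).

*The center.* Now take $j=J$, with $f=b$ in fold 1 and $f=\omega$ in fold 2. Write $\widehat b-b=e_1+\eta_1$ and $\widehat\omega-\omega=e_2+\eta_2$. By (9), $E\|e_1\|^2\lesssim T_J(b)^2$ and $E\|e_2\|^2\lesssim T_J(\omega)^2$.

Given these two folds, the bias of $\widehat\psi$ is $\int(e_1+\eta_1)(e_2+\eta_2)g$. By independence, $\int e_1e_2g$ has second moment $\lesssim T_J(b)^2T_J(\omega)^2$. By (10), each of the other three terms has second moment $\lesssim1/n$.

The conditional variance of $\widehat\psi$ is $\lesssim n^{-1}\int(1+\widehat b^2)(1+\widehat\omega^2)$. By (w.1) and (10), $E\widehat b(x)^2\lesssim1+E\zeta_1(x)^2$, and likewise for $\widehat\omega$. Also $\int\zeta_1^2\zeta_2^2\le\kappa m_J\|\zeta_1\|^2\|\zeta_2\|^2$. Independence, (9) and $m_J\le n$ now give
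$$E(\widehat\psi-\psi)^2\lesssim n^{-1}+T_J(b)^2T_J(\omega)^2 .$$

Choose $z'$ so that $|\widehat\psi-\psi|>z'\{n^{-1/2}+T_J(b)T_J(\omega)\}$ has probability at most $\alpha/2$. Lemma 1, applied to $b$ and to $\omega$, gives honesty. Together with the Cauchy–Schwarz inequality it also gives the length bound. ■

### 5.2 Lower Bounds

The construction has two stages. We first add undetectable components across a range of levels, so that a component at level $J$ is compatible with (a.3). We then correlate the level-$J$ components of $b$ and $\omega$.

The tools are Ingster's second moment method (Ingster and Suslina 2003) and the cellwise comparison of mixtures of Birgé and Massart (1995) and Robins et al. (2009). Moment matching is in the manner of Lepski et al. (1999), and the passage to interval length follows Low (1997).

**Lemma 2.** *Let $m_J\ge n$ and let $p\ge0$ be an integer. If $p\ge1$, assume $\mathcal G=\mathcal G_{\rm all}$. Then (4) holds, with constants that also depend on $p$, when $r_n(a,c)$ is replaced by*
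$$\min\{\bar a_J\bar c_J,\ \nu_J(m_J/n)^{p/2}\}.$$

**Proof.** *Step 1: amplitudes.* Write $a_{1j}=a_j$ and $a_{2j}=c_j$. Choose positive $h_1\le\bar a_J$ and $h_2\le\bar c_J$ whose product is the displayed minimum. For $i=1,2$ and $j_0\le j\le J$, put $h_{ij}=h_i(m_J/m_j)^\gamma$. By (1),
$$h_{ij}\le\max(a_{ij},\sqrt{\nu_j}).$$
In particular $h_{ij_0}\le1$ for large $n$.

Call level $j$ *hidden for $i$* if $h_{ij}\le\sqrt{\nu_j}$. The ratio $h_{ij}^4/\nu_j^2$ at least halves from one level to the next. So the hidden levels form a final segment of $\{j_0,\dots,J\}$, possibly empty, and
$$\sum_{j\text{ hidden}}h_{ij}^4/\nu_j^2\le2,\qquad h_{ij}\le a_{ij}\ \text{ at all other levels}.\tag{11}$$

*Step 2: laws.* If $p=0$, fix $g_0\in\mathcal G$ and put $\theta_k=0$ and $q\equiv1$.

If $p\ge1$, put $g_0=1$ and $\theta_*=\min(1/4,1-g_-,g_+-1)$. Let the $\theta_k$, $k\le N_J$, be uniform on $[-\theta_*,\theta_*]$. Let $q(\theta)$ be the Legendre polynomial of degree $p$ evaluated at $\theta/\theta_*$.

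In both cases
$$|q|\le1,\qquad E[q(\theta)\theta^l]=0\ \ (0\le l<p),\qquad E\frac{q(\theta)}{1+\theta}\ne0 .\tag{12}$$
For $p\ge1$ the last property follows from Rodrigues' formula and $p$ integrations by parts, because the $p$th derivative of $1/(1+\theta)$ has constant sign.

For a small constant $\tau>0$ and $\xi_{ijk}\in\{-1,0,1\}$, define
$$F_i=\tau\sum_{j\ge j_0}\frac{a_{ij}}{\sqrt{N_j}}\sum_kw'_{jk}+\tau\sum_{j_0\le j<J}\frac{h_{ij}}{\sqrt{N_j}}\sum_k\xi_{ijk}w_{jk},$$
$$u_i=\frac{\tau h_i}{2\sqrt{N_J}}\sum_k\frac{\xi_{iJk}}{1+\theta_k}w_{Jk},\qquad
g=g_0\Big\{1+\sum_k\theta_k(1_{B_{Jk}}-1_{B'_{Jk}})\Big\}.$$
Then $g\in\mathcal G$. By (w.1), (w.2) and the geometric decay of the amplitudes, $\|F_i\|_\infty+\|u_i\|_\infty\lesssim\tau$.

Give $(X,Y,2A-1)$ the following density on $[0,1]^d\times\{-1,1\}^2$:
$$\frac{g(x)}4\Big\{(1+y_1F_1)(1+y_2F_2)+y_1u_1(1+y_2F_2)+y_2u_2(1+y_1F_1)\Big\}.\tag{13}$$
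For small $\tau$ the expression in braces lies in $[1/2,2]$. Summing over $y_1,y_2$ gives $b=F_1+u_1$, $2\omega-1=F_2+u_2$, and
$$\psi=-\frac12\int u_1u_2g=-\frac{\tau^2h_1h_2}{8N_J}\sum_k\frac{\xi_{1Jk}\xi_{2Jk}}{1+\theta_k}\int w_{Jk}^2g_0 .\tag{14}$$

We use three priors.

- Under $\pi_1$, the $\xi_{ijk}$ are uniform signs, and all variables are independent.
- The prior $\pi_0$ is obtained from $\pi_1$ by setting $\xi_{ijk}=0$ whenever $j$ is hidden for $i$.
- The prior $\pi_2$ has density $\prod_k\{1+\xi_{1Jk}\xi_{2Jk}\,q(\theta_k)\}$ with respect to $\pi_1$.

Let $Q_0,Q_1,Q_2$ be the corresponding mixture laws of the sample.

Under each prior, the squared norm of the level-$j$ part of $F_i+u_i$ is a sum of two sequences, one from the $w'_{jk}$ and one from the $w_{jk}$. In each sequence, every term is at most $2^{-2\gamma d}$ times the preceding term. For the second sequence this uses $2(1+\theta_k)\ge1$ and the fact that the hidden levels form a final segment. Hence (a.3) holds even with $\Lambda=1$, and all three priors are supported in $\mathcal M$.

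Under $\pi_0$, (11) shows that this squared norm lies between $\tau^2a_{ij}^2$ and $2\tau^2a_{ij}^2$. Each coefficient is at most $\tau a_{ij}/\sqrt{N_j}$ in absolute value. So for small $\tau$, $\pi_0$ is supported in $\mathcal M_{\tau/2}(a,c)$.

*Step 3: $Q_1$ is close to $Q_0$.* Condition on everything except the signs at levels hidden for $i=1$, and list those signs as a vector $\xi$. Let $p_\xi$ be the density (13), and let $p_0$ be its value at $\xi=0$. Since (13) is affine in $\xi$,
$$p_\xi/p_0=1+\sum_k\xi_k\lambda_k\chi_k .$$
Here $\lambda_k=\tau h_{1j}/\sqrt{N_j}$ for a sign at level $j$, and $\chi_k$ has mean zero under $p_0$.

Each $\chi_k$ is the corresponding wavelet times one of two bounded functions, one for $j<J$ and one for $j=J$. By orthonormality of the wavelets, the Gram matrix $\Gamma$ of the $\chi_k$ in $L_2(p_0)$ has bounded operator norm.

Put $M_{kk'}=3n\lambda_k\lambda_{k'}\Gamma_{kk'}$. Using $2\lambda_k^2\lambda_{k'}^2\le\lambda_k^4+\lambda_{k'}^4$ and (11),
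$$\mathrm{tr}\,M^2\le9n^2\|\Gamma\|_{\rm op}^2\sum_k\lambda_k^4\lesssim\tau^4 .$$
Let $\xi'$ be an independent copy of $\xi$, and let $G$ be a standard normal vector. The chi-squared divergence of the mixture from $p_0^{\otimes3n}$ satisfies
$$1+\chi^2=E\Big(1+\frac{\xi^TM\xi'}{3n}\Big)^{3n}\le Ee^{\xi^TM\xi'}\le Ee^{G^TM\xi}\le Ee^{|MG|^2/2}=\det(I-M^2)^{-1/2}.$$
The last two inequalities use $\cosh x\le e^{x^2/2}$. For small $\tau$ the determinant term is at most $\exp(\mathrm{tr}\,M^2)$.

So setting these signs to zero changes the mixture by $O(\tau^2)$ in total variation. The same argument then removes the signs hidden for $i=2$. Thus $\mathrm{TV}(Q_0,Q_1)\lesssim\tau^2$.

*Step 4: $Q_2$ is close to $Q_1$.* Condition on the signs below level $J$. Condition also on which cell $B_{Jk}\cup B'_{Jk}$, if any, contains each observation. The cell probabilities do not depend on the prior variables. So the conditioning variables have the same law in both experiments, and distinct cells are conditionally independent. Observations outside the cells have the same law in both.

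Within a cell, take as reference the conditional law with $\theta=0$ and $u_1=u_2=0$. The likelihood ratio of one observation is
$$1+\theta e+\xi_1v_1+\xi_2v_2 .$$
Here $e,v_1,v_2$ are functions of the observation that do not involve $(\theta,\xi_1,\xi_2)$, with $|e|=1$ and $|v_i|\lesssim\tau h_i$. For small $\tau$ we have $|\theta|+\|v_1\|_\infty+\|v_2\|_\infty\le1/2$.

If the cell holds $N$ observations, the two mixture likelihood ratios differ by
$$E_{\pi_1}\Big[\xi_1\xi_2\,q(\theta)\prod_{l=1}^N(1+\theta e_l+\xi_1v_{1l}+\xi_2v_{2l})\Big].$$
Expand the product. A term contributes only if it contains a factor $v_1$, a factor $v_2$ and, by (12), at least $p$ factors $\theta$. The difference is therefore zero for $N<p+2$, and is $O(N^22^N\tau^2h_1h_2)$ otherwise. Both mixture ratios are at least $2^{-N}$. So the chi-squared divergence in the cell is
$$\lesssim N^48^N\tau^4h_1^2h_2^2\,1\{N\ge p+2\}.$$

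A cell holds $N$ observations with probability at most $(Cn/m_J)^N/N!$. Kullback–Leibler divergence is jointly convex, additive over independent cells, and bounded by chi-squared divergence. Since $n\le m_J$, we obtain
$$\mathrm{KL}(Q_2,Q_1)\lesssim\tau^4h_1^2h_2^2\,m_J\Big(\frac n{m_J}\Big)^{p+2}
=\tau^4\,\frac{h_1^2h_2^2}{\nu_J^2}\Big(\frac n{m_J}\Big)^p\le\tau^4 .$$
By Pinsker's inequality and Step 3, we can fix $\tau$ so that $\mathrm{TV}(Q_0,Q_2)\le(1-2\alpha)/4$.

*Step 5: length.* By (12) and (14), $\psi$ has mean zero under $\pi_0$. Under $\pi_2$ it has a mean $\Delta$ with $|\Delta|\asymp h_1h_2$. Under both priors its variance is $\lesssim\Delta^2/N_J\lesssim\Delta^2/n$.

By Chebyshev's inequality, an honest interval comes within $|\Delta|/4$ of $0$ with $Q_0$-probability at least $1-\alpha-O(1/n)$. It comes within $|\Delta|/4$ of $\Delta$ with $Q_2$-probability at least $1-\alpha-O(1/n)$. For large $n$ it follows that
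$$Q_0(|I_n|\ge|\Delta|/2)\ge(1-2\alpha)/2 .$$
Some law in the support of $\pi_0$ satisfies the same bound. ■

**Proof of Theorem 1(ii).** Let $J$ be the last level with $\bar a_J\bar c_J\ge\nu_J$. It exists because the inequality holds at $j_0$ and fails for all large $j$. Then $r_n\le n^{-1/2}+2\nu_{J+1}\lesssim n^{-1/2}+\nu_J$. If $m_J\ge n$, then $\nu_J\ge n^{-1/2}$, and Lemma 2 with $p=0$ gives the claim.

If $m_J<n$, then $r_n\lesssim n^{-1/2}$. Take (13) with $g=g_0\in\mathcal G$ and all $\xi_{ijk}=0$. Compare it with the law obtained by adding $\tau n^{-1/2}y_1y_2$ inside the braces. The functions $b,\omega,g$ are unchanged, so both laws lie in $\mathcal M_{\tau/2}(a,c)$. The values of $\psi$ differ by $\tau/(2\sqrt n)$, and the two sample laws have Kullback–Leibler divergence $O(\tau^2)$. The argument of Step 5 completes the proof. ■

**Proof of Theorem 2(ii).** If $m_J\ge n^{1+1/p}$, then $\nu_J(m_J/n)^{p/2}\ge1$. For large $n$ we also have $\bar a_J\bar c_J\le1$. Apply Lemma 2. ■

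### 5.3 Hölder and Self-Similar Classes

**Proof of Corollary 1.** Functions in $H(\beta,C)$ have $T_j\lesssim m_j^{-\beta/d}$. Conversely, $\mathcal M_\epsilon(a,c)\subset\mathcal H$ for the envelopes $a_j=\min(1,C_b)m_j^{-\beta_b/d}$ and $c_j=\min(1,C_\omega)m_j^{-\beta_\omega/d}$. Since (1) is monotone in $a$, it suffices to evaluate our bounds at power laws.

Let $a_j=m_j^{-x}$ with $x\ge\gamma$, and put $k_x=n^{2/(1+4x)}$. The sequence $m_i^\gamma\max(a_i,\sqrt{\nu_i})$ is nonincreasing while $m_i\le k_x$ and increasing afterwards. Hence
$$\bar a_j\asymp m_j^{-\gamma}\min(m_j,k_x)^{\gamma-x}.\tag{15}$$

One term in the minimum in (2) increases and the other decreases. The minimum therefore has the order of their value where they cross. For $k_s\le m\le k_t$, the product given by (15) is $k_s^{\gamma-s}m^{-\gamma-t}$. It is at least $\sqrt m/n$ at $m=k_s$, and at most $\sqrt m/n$ at $m=k_t$. The crossing solves
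$$m^{1/2+t+\gamma}=n^{(1+2s+2\gamma)/(1+4s)},$$
and there $\sqrt m/n=n^{-\rho_\gamma}$. Theorem 1 gives (i).

At $m_j\asymp n$, (15) has order $n^{-\varphi_\gamma(x)}$. Moving to $m_j\asymp n/\log n$ changes it by at most a power of $\log n$. Moving to $m_j\asymp n^{1+1/p}$ changes it by at most a factor of order $n^{x/p}$. Since $p$ is arbitrary, Theorem 2 gives (ii).

The interval $I_n^{(2)}$ is honest for every $\mathcal G$. With Theorem 1(ii), this gives the first part of (iii). Comparing the two terms at $m=n$ shows that $\varphi_\gamma(s)+\varphi_\gamma(t)<1/2$ exactly when $\rho_\gamma<1/2$. Theorem 1(ii) then gives the second part. ■

Formula (5) follows from the same calculation. The two detection dimensions are now $k_\pm=(nR_\pm^2)^{2/(1+4s)}$. The crossing is at $k_-(R_+/R_-)^{2/(1+2s+2\gamma)}$, which lies between them.

**Proof of Corollary 2.** Fix $\gamma\in(0,t]$ and $\alpha'\in(\alpha,1/2)$. A universally honest sequence is eventually honest at level $1-\alpha'$ for $(\gamma,1)$. Apply the lower bounds of Corollary 1 and let $\gamma\downarrow0$.

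For attainment, the models with $(\gamma,\Lambda)=(1/k,k)$ increase with $k$, and every model $\mathcal M$ is contained in one of them. The length bounds of Theorems 1(i) and 2(i) do not require (a.3). Their constants do not depend on the profiles. They remain valid when $\gamma$ is replaced by $0$ in (1), since that only increases $\bar a_j$.

Let $k=k(n)$ tend to infinity so slowly that these constants, including the one in $m_J\asymp n/\log n$ and the threshold on $n$, are eventually at most $\log n$. The resulting sequence is universally honest, and (15) with $\gamma=0$ gives the stated exponents. Finally, both $\rho_0\ge1/2$ and $\varphi_0(s)+\varphi_0(t)\ge1/2$ reduce to $2t(1+4s)\ge1$. ■

**Proof of Proposition 1.** The functions in question satisfy (a.3) with $\Lambda=\epsilon^{-2}$. Use $I_n^{(1)}$, but replace the second formula in (3) by
$$\widehat T_j=\epsilon^{-1}\min_{j_0\le i\le j}(S_i/\epsilon)^{j/i}.$$
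Let $f$ have exponent $x$. If $S_i\ge T_i$ for all $i$, then $S_i/\epsilon\ge m_i^{-x}$, and so $\widehat T_j\ge\epsilon^{-1}m_j^{-x}\ge T_j$. The coverage proof of Theorem 1(i) is unchanged.

For the length, take $m_j\asymp n^{2/(1+2s+2t)}$. For each of the two functions, choose $i\le j$ with $m_i\asymp\min(m_j,k_x)$. By (6), $S_i=O_P(m_i^{-x})$. The ratio $j/i$ is bounded, so $\widehat T_j=O_P(m_j^{-x})$. Therefore
$$\widehat r_{\hat\jmath}\le\widehat r_j=O_P\big(n^{-1/2}+\nu_j+m_j^{-s-t}\big)=O_P\big(n^{-\min(\rho^*,1/2)}\big).\ ■$$

**Table 1: Exponent of the Optimal Length across Scenarios** (calculated from the formulas of Section 3 with $\gamma=0.05$)

| $(s,t)$ | Known Hölder balls, known $g$ | Polished tails, known $g$ | Polished tails, arbitrary $g$ |
|---|---|---|---|
| (0.125, 0.125) | 0.333 | 0.333 | 0.250 |
| (0.20, 0.05) | 0.333 | 0.306 | 0.250 |
| (0.25, 0.25) | 0.500 | 0.500 | 0.500 |
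| (0.45, 0.05) | 0.500 | 0.405 | 0.386 |
| (0.50, 0.05) | 0.500 | 0.417 | 0.400 |
| (1.00, 0.05) | 0.500 | 0.483 | 0.480 |
| (0.60, 0.20) | 0.500 | 0.500 | 0.500 |
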